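# The Running Time of Forward-Backward Greedy Algorithms over a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Under restricted strong convexity, the forward-backward greedy algorithms FoBa-obj and FoBa-gdt solve cardinality-constrained convex minimization exactly once the signal-to-noise ratio is large. They keep only $O(\bar k)$ features, where $\bar k$ is the sparsity, and are regarded as efficient. We study how many iterations they actually perform. Our results are: 1) Both algorithms can need $2^{\Omega(\bar k)}$ iterations on noiseless least squares problems whose condition number is an absolute constant. This happens with high probability for certain correlated Gaussian designs. 2) Without conditioning assumptions, deciding whether a feature is selected by FoBa, or by stepwise regression with fixed thresholds, is PSPACE-complete. 3) A one-line change to the backward step keeps the known error bounds and gives $O(\kappa\bar k\log 2\kappa)$ iterations for general convex smooth functions with restricted condition number $\kappa$. 4) This bound also holds for stepwise regression, and for both methods it is tight up to a factor $\kappa^{o(1)}$.

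## 1 Introduction

Feature selection with a convex smooth loss $Q$ leads to the NP-hard problem

$$\bar\beta:=\arg\min_\beta Q(\beta)\quad\text{s.t.}\quad\|\beta\|_0\le\bar k. \tag{1}$$

Since Efroymson (1960), a standard approach has been to alternate between adding the most useful feature and deleting features that are no longer useful. Zhang (2011a) proved strong statistical guarantees for one such method, FoBa, with the least squares loss. Liu, Fujimaki and Ye (2014) obtained guarantees of the same strength for general losses, and for a cheaper gradient-based variant. They concluded that FoBa solves (1) exactly when the signal-to-noise ratio is large.

The computational value of this conclusion depends on how long FoBa runs. Theorem 3 of Liu et al. states that it terminates within $O(\bar k)$ iterations when the restricted condition number is bounded. The quantity bounded in the proof, however, is the size of the current feature set, which decreases with every deletion. For the number of forward steps, the available bound is of order $(Q(0)-\inf Q)/\delta$, where $\delta$ is the stopping threshold (Zhang, 2011a). That can be exponential in the length of the input. This paper determines what lies between the two bounds.

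**Lower bounds.** FoBa can take exponentially many iterations while all the assumptions of its statistical theory hold. The example has a bounded condition number and survives perturbations of the Hessian of constant size. On arbitrary designs, forward-backward selection can simulate any polynomial-space computation. No implementation can therefore produce its output in polynomial time unless P = PSPACE.

**A repair and its complexity.** The well-conditioned example exploits the way FoBa chooses its deletion threshold. If the threshold is never allowed to increase, the number of iterations becomes linear in $\bar k$ and independent of the magnitudes of the coefficients. We determine its dependence on the condition number up to a subpolynomial factor.

### 1.1 Notation

Let $\bar F=\operatorname{supp}(\bar\beta)$, and let $\hat\beta(F)$ minimize $Q$ over vectors supported in $F$. The restricted strong convexity constants satisfy

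$$\frac{\rho_-(s)}2\|t\|^2\le Q(\beta+t)-Q(\beta)-\langle\nabla Q(\beta),t\rangle\le\frac{\rho_+(s)}2\|t\|^2\qquad(\|t\|_0\le s).$$

We write $\kappa=\rho_+(s)/\rho_-(s)$ and $\kappa_1=\rho_+(1)/\rho_-(s)\le\kappa$. The vector $e_j$ is the $j$th standard basis vector. The letters $c,C$ denote positive absolute constants.

## 2 Related Work

Miller (1996) proved that Efroymson's procedure terminates. The analyses of FoBa by Zhang (2011a), Jalali et al. (2011) and Liu et al. (2014) control the accuracy of the output and the size of the support. Rao et al. (2015) proved convergence rates for a different backward rule, under which every iteration retains part of its own progress. For orthogonal matching pursuit, which never deletes, Zhang (2011b) proved an $O(\kappa_1\bar k\log2\kappa)$ bound. Our upper bound uses his idea of comparing the iterates with truncations of $\bar\beta$. The dependence of the output *sparsity* on $\kappa$ is studied by Axiotis and Sviridenko (2020) and Lin et al. (2026).

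Exponential examples are known for the Lasso path (Mairal and Yu, 2012) and for Wolfe's minimum-norm-point method (De Loera et al., 2018). The latter example also forces a subsystem to leave the active set and enter it again. Disser and Mosis (2026) relate Wolfe's method to the simplex method and obtain lower bounds that carry over to the Lawson–Hanson algorithm. These are methods for convex problems, in which a variable leaves when it reaches zero. Our well-conditioned example relies on a different effect: an iteration of FoBa can increase the objective.

The approach of proving that an algorithm's behavior is hard to predict is taken from work on the simplex method (Disser and Skutella, 2015; Fearnley and Savani, 2015). We know of no earlier superpolynomial lower bound or completeness result for the procedures defined next.

## 3 The Algorithms

Every procedure starts from $F=\emptyset$ and resets $\beta=\hat\beta(F)$ after each change of $F$. One **iteration** consists of the following steps.

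1. Stop if every feature outside $F$ has *goodness* below the stopping threshold.
2. Add the feature of largest goodness. The resulting decrease of $Q$ is the *gain*.
3. While the smallest *badness* in $F$ is below the deletion threshold, delete that feature.

**FoBa** is Algorithm 1 of Liu et al. (2014). FoBa-obj uses the goodness $Q(\beta)-\min_\alpha Q(\beta+\alpha e_j)$ and stopping threshold $\delta>0$. FoBa-gdt uses $|\nabla Q(\beta)_j|$ and stopping threshold $\epsilon>0$. Both use the badness $Q(\beta-\beta_je_j)-Q(\beta)$. The deletion threshold is $\delta^{(|F|)}/2$, where $\delta^{(k)}$ is the gain of the latest forward step that produced a set of size $k$. The gains thus form a stack: each addition pushes one and each deletion pops one.

**FoBa-min** is the proposed modification of either variant. Its deletion threshold is half the smallest gain seen so far.

**Stepwise** is stepwise regression with fixed thresholds, as used when the noise variance is known. Goodness is $Q(\beta)-Q(\hat\beta(F\cup\{j\}))$ and badness is $Q(\hat\beta(F\setminus\{j\}))-Q(\beta)$. The stopping and deletion thresholds are $\delta$ and $\delta/2$.

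All of these terminate when $Q$ is bounded below and smooth. Indeed, $Q(\beta)+\frac12\sum_{k\le|F|}\delta^{(k)}$ falls by half the gain at each addition and does not rise at a deletion. Arithmetic is exact throughout.

## 4 Theoretical Analysis

We first state the lower bounds, then the upper bound and its tightness, and finally the consequences for random designs. The proofs are in the Appendix.

### 4.1 Lower Bounds on the Running Time

**Theorem 1.** *There are absolute constants $\kappa_0,\eta,C>0$ with the following property. For all $m\ge1$ and $d\ge37m+11$, there exist*

- *a positive definite $d\times d$ matrix $\Sigma$ with unit diagonal and condition number at most $\kappa_0$, and*
- *a vector $\bar\beta$ with $\bar k=15m+2$ nonzero entries,*

*such that the following holds. Let $H\succeq0$ satisfy $\|(H-\Sigma)_{SS}\|_{\rm op}\le\eta$ whenever $|S|\le37m+12$, and let*

$$Q(\beta)=\tfrac12(\beta-\bar\beta)^TH(\beta-\bar\beta).$$

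*Then FoBa-obj and FoBa-gdt, with any stopping threshold at most $C^{-m}$ and any tie-breaking, perform at least $2^m$ iterations.*

In the example, decoy features leave large gains buried in the stack. When the decoys are deleted, those gains return to the top, and FoBa discards correct features that it has already found. We arrange for each scale of $\bar\beta$ to make FoBa solve all smaller scales twice.

The coefficients span an exponential range. This is unavoidable, because the number of iterations is at most $2Q(0)/\delta$. The theorem shows that a power of $Q(0)/\delta$, rather than its logarithm, is needed even for strongly convex problems. Our $\kappa_0$ is very large, and we have not tried to reduce it.

**Theorem 2.** *Fix any procedure of Section 3, and let $Q(\beta)=\frac12\|X\beta-y\|^2$.*

*(a) Given rational $X$ of full column rank, rational $y$, a stopping threshold and an index $j$, it is PSPACE-complete to decide whether the output contains feature $j$. Ties are broken by the smallest index.*

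*(b) For infinitely many $d$ there are instances with $d$ unit-norm columns that require $2^{cd}$ iterations.*

The decision version of best subset selection belongs to NP. So unless NP = PSPACE, computing the output of these heuristics is strictly harder than solving the problem they are meant to approximate.

### 4.2 A Nearly Tight Upper Bound for the General Convex Case

For the gradient variant, put $\delta:=\epsilon^2/(2\rho_+(1))$.

**Theorem 3.** *Let $Q$ be convex and smooth, and let $T^*=8\kappa_1\bar k\log_2(20\kappa)$. Suppose that*

$$s>\bar k+T^*,\qquad\delta\ge\frac{16\rho_+(1)}{\rho_-(s)^2}\|\nabla Q(\bar\beta)\|_\infty^2 .$$

*Then FoBa-min and Stepwise perform at most $T^*$ iterations. Put $\gamma=4\sqrt{\rho_+(1)\delta}/\rho_-(s)$ and $\bar\Delta=|\{j\in\bar F\setminus F:|\bar\beta_j|<\gamma\}|$. The output $(\beta,F)$ satisfies*

$$\|\beta-\bar\beta\|^2\le\gamma^2\bar\Delta,\qquad Q(\beta)-Q(\bar\beta)\le2\kappa_1\delta\bar\Delta,$$

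$$|\bar F\setminus F|\le2\bar\Delta,\qquad|F\setminus\bar F|\le16\kappa_1^2\bar\Delta .$$

The error bounds have the form proved by Liu et al. Their analysis requires $s$ of order $\kappa\kappa_1^2\bar k$, whereas order $\kappa_1\bar k\log2\kappa$ suffices here. When $\min_{j\in\bar F}|\bar\beta_j|\ge\gamma$, FoBa-min solves (1) exactly with at most $2T^*$ refits.

**Theorem 4.** *For all $K\ge C$ and $\bar k\ge K$, there is a noiseless least squares problem with unit-norm columns, sparsity at most $\bar k$ and condition number at most $K$ on which FoBa-min and Stepwise, for a suitable positive stopping threshold, perform at least $\bar kKe^{-C\sqrt{\log K}}$ iterations.*

### 4.3 A Special Case: Gaussian Designs

**Corollary 1.** *Take $\Sigma$ and $\bar\beta$ from Theorem 1. Let $X$ have $n\ge C\bar k\log d$ independent $N(0,\Sigma)$ rows, and let $Q(\beta)=\frac1{2n}\|X\beta-X\bar\beta\|^2$. With probability at least $1-2e^{-cn}$, for every stopping threshold at most $C^{-m}$:*

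- *FoBa performs at least $2^{(\bar k-2)/15}$ iterations;*
- *FoBa-min returns $\bar\beta$ after $O(\bar k)$ iterations.*

*The same holds for $N(0,I)$ rows and*

$$Q(\beta)=\frac{\eta}{4n}\|X\beta-X\bar\beta\|^2+\frac12(\beta-\bar\beta)^T\Sigma(\beta-\bar\beta).$$

The second objective is an empirical loss with isotropic Gaussian rows plus a well-conditioned regularizer. It is covered by Theorem 3 of Liu et al. Their bound on the support size therefore cannot be read as a bound on the number of forward steps.

## 5 Conclusion

The assumptions that make FoBa statistically accurate do not make it run in polynomial time. With a nonincreasing deletion threshold they do, and the worst-case number of iterations is then $\bar k\kappa^{1+o(1)}$ for $\bar k\ge\kappa$. Without such assumptions, forward-backward selection is PSPACE-complete. We leave open the smallest condition number at which FoBa can be exponential. Our results also do not cover stepwise rules that re-estimate the noise variance at each step.

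# Appendix: Proofs

## A Proofs for Well-Conditioned Problems

Lemmas 1 and 2 describe two blocks of fixed size. Lemma 3 analyzes FoBa on an orthogonal sum of such blocks. A perturbation argument then gives Theorem 1.

Until that last step, $Q=\frac12\|X\beta-y\|^2$ with unit columns. Both variants of FoBa then add the column with the largest absolute inner product, or *correlation*, with the residual. Call $\sqrt{2\cdot\text{gain}}$ the *height* of a forward step. FoBa deletes the coefficient of smallest magnitude exactly when it is below $1/\sqrt2$ times the top height on the stack.

A new column with correlation $g$ and distance $r\le1$ from the active span has height $|g|/r$ and coefficient $g/r^2$. Its coefficient is thus at least its height in magnitude. Call a forward step *quiet* if this holds for every active coefficient. No deletion follows a quiet step.

Let $\tau>0$ be small. A quantity has *order* $e$ if its magnitude divided by $\tau^e$ stays between positive constants as $\tau\to0$. A lower order means a larger quantity.

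For a unit vector $v$, the *group* $G(v,r,\alpha)$ consists of the columns

$$\alpha v+\sqrt{1-\alpha^2}\,h_l,\qquad l=1,\dots,r.$$

Here the $h_l$ are the unit vertices of a centered regular simplex in $r-1$ new dimensions. The columns sum to $r\alpha v$.

A *reservoir of size $J$* uses orthonormal vectors $f_0,\dots,f_J$ and the response $y=\tau^5f_0+f_1+\dots+f_J$. Its columns are the *decoys* $f_1,\dots,f_J$ and the *true pair* $G(y/\|y\|,2,1/(2\|y\|))$.

**Lemma 1.** *Starting from the empty set, forward steps in a reservoir proceed as follows.*

1. *The decoys enter, each with correlation, height and coefficient 1.*
2. *One true column enters, with correlation and height of order 10.*
3. *The other enters with correlation of order 10. All decoy coefficients become zero, and both true coefficients become $J+\tau^{10}$.*

*All steps but the last are quiet. A true column that is active alone has coefficient $1/2$.*

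*Proof.* Let $R$ be the squared norm of the residual, which equals the residual's inner product with $y$. While only decoys are active, each true column has correlation $R/(2\|y\|^2)\le1/2$. So the decoys enter first, leaving $R=\tau^{10}$.

The first true column has distance at least $\sqrt3/2$ from their span. Its height and coefficient therefore have order 10, and the decoy coefficients remain $1+o(1)$. The two true correlations always sum to $R/\|y\|^2$, so the second now has order 10. Finally, $y$ equals $\|y\|^2$ times the sum of the true columns. The last assertion holds because each true column has inner product $1/2$ with $y$. ∎

The *switch* uses orthonormal vectors $v_A,v_B,v_C,v_0$ and the response $\tau^4(2v_A+v_B+v_C)$. It has three groups of true columns and one decoy:

$$\mathsf A=G(v_A,6,\tau^5),\qquad\mathsf B=G(v_B,2,\tau^3),\qquad\mathsf C=G(v_C,3,\tau),$$

$$z=(4v_A-v_B+v_C+v_0)/\sqrt{19}.$$

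**Lemma 2.** *Forward steps in the switch add columns in the following order.*

1. *From $\emptyset$: $z$, then $\mathsf C$, then $\mathsf B$, then $\mathsf A$. The last step makes the coefficient of $z$ zero.*
2. *From $\mathsf A$: $\mathsf C$, then $z$, then $\mathsf B$. The last step makes the coefficient of $z$ zero.*
3. *From $\mathsf A\cup\mathsf B$: $z$. This makes all six coefficients of $\mathsf A$ zero.*

*All other steps in these sequences are quiet. The selected correlations of $z,\mathsf C,\mathsf B,\mathsf A$ have orders $4,5,7,9$. Heights have the same orders, except that completing a group has height of order 4. Nonzero coefficients of $z$ and of the complete groups $\mathsf C,\mathsf B,\mathsf A$ have orders $4,3,1,-1$.*

*Proof.* A complete group acts as the single column $v$. Each of its coefficients is the coefficient of $v$ divided by $r\alpha$. Projection gives the following values, in units of $\tau^4$.

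| Active | Coefficient of $\sqrt{19}z$ | Coefficients of $v_A,v_B,v_C$ | Residual along $v_A,v_B,v_C$ |
|---|---|---|---|
| none | – | – | $(2,1,1)$ |
| $z$ | $8/19$ | – | $(6,27,11)/19$ |
| $z,\mathsf C$ | $7/18$ | –, –, $11/18$ | $(8,25,0)/18$ |
| $z,\mathsf B,\mathsf C$ | $8/17$ | –, $25/17$, $9/17$ | $(2,0,0)/17$ |
| $\mathsf A$ | – | $2$, –, – | $(0,1,1)$ |
| $\mathsf A,\mathsf C$ | – | $2$, –, $1$ | $(0,1,0)$ |
| $z,\mathsf A,\mathsf C$ | $-1/2$ | $4$, –, $3/2$ | $(0,1/2,0)$ |
| $\mathsf A,\mathsf B$ | – | $2$, $1$, – | $(0,0,1)$ |
| $z,\mathsf A,\mathsf B$ | $1/2$ | $0$, $3/2$, – | $(0,0,1/2)$ |
| all | $0$ | $2$, $1$, $1$ | $(0,0,0)$ |

Suppose that $l<r$ columns of one further group are active, and let $\omega$ be the residual along its vector $v$. By symmetry these columns share one coefficient $\xi$. For $l\ge1$ the normal equations give

$$\alpha\omega=(1-\alpha^2)\,\xi\,\frac{r-l}{r-1}. \tag{2}$$

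The partial group therefore contributes $l\alpha\xi=O(\tau^6)$ along $v$, and changes the tabulated quantities by only $O(\tau^6)$. Each of its inactive columns has correlation $r\alpha\omega/(r-l)$. A column that does not complete its group stays a constant distance from the active span, so its height has the order of its correlation.

The correlation of $z$ has order 4 at $\emptyset$, at $\mathsf A\cup\mathsf C$ and at $\mathsf A\cup\mathsf B$. It is $O(\tau^6)$ when the active set is $\mathsf A$ together with a proper subset of $\mathsf C$. These facts give the three sequences and all the stated orders.

Quietness follows by comparing orders and using the symmetry within a group, except when $\mathsf C$ or $\mathsf B$ is completed in the first sequence. In those two cases,

$$\beta_z^2\ge19(7/18)^2\tau^8>(50/19)\tau^8 .$$

The right side is the squared residual after the first step, which bounds every later squared height. ∎

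We now take an orthogonal sum of blocks. Unit 0 is a reservoir $V_0$ of size 9, with its response multiplied by $\tau^2$. For $1\le i\le m$, unit $i$ consists of:

- a reservoir $U_i$ of size 12, with its response multiplied by $\tau^{11i}$;
- a reservoir $V_i$ of size 9, with its response multiplied by $\tau^{11i+2}$;
- a switch, with its response multiplied by $\tau^{11i}$.

Each such unit has 37 columns, of which 15 are true. Pad the design with orthonormal columns that are orthogonal to everything else. Then $y=X\bar\beta$, where $\bar\beta$ is supported on the $15m+2$ true columns.

The columns in each block are linearly independent. Hence $\Sigma=X^TX$ is a direct sum of an identity matrix and copies of three fixed positive definite matrices. Its condition number is bounded in terms of $\tau$ alone.

When discussing unit $i$, we divide magnitudes by $\tau^{11i}$. We also subtract $2+15(i-1)$, the number of true columns in earlier units, from stack positions. The relevant orders are then as follows. A pair's correlation is listed for the time after its decoys have entered.

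| Columns | $U_i$ decoys | $V_{i-1}$ pair | $V_i$ decoys | $z$ | $\mathsf C$ | $\mathsf B$ | $\mathsf A$ | $U_i$ pair | $V_i$ pair |
|---|---|---|---|---|---|---|---|---|---|
| Correlation | 0 | 1 | 2 | 4 | 5 | 7 | 9 | 10 | 12 |
| Coefficient when complete | 0 | −9 | 2 | 4 | 3 | 1 | −1 | 0 | 2 |

Correlations in empty later units have order at least 11. True coefficients in earlier units have order at most $-8$.

For $1\le i\le m+1$, say that FoBa is *at entrance $i$* if all of the following hold:

- it is starting an iteration;
- its active set consists of the true columns of the units before $i$, with the pair of $V_{i-1}$ replaced by its nine decoys, so that the top position is 7;
- the heights at positions 1–7 have order at most $-4$.

**Lemma 3.** *There is $\tau>0$, independent of $m$, for which the following holds. From entrance $i$, FoBa makes at least $2^{m+1-i}$ forward steps and then reaches position 0 inside a backward loop. At that moment exactly the true columns of the units before $i$ are active, and the heights at positions at most 0 are unchanged.*

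*Proof.* We use downward induction on $i$. For $i=m+1$, FoBa adds the pair of $V_m$ and deletes nine zero coefficients, reaching position $7+2-9=0$.

Let $i\le m$. Every forward step below that creates no zero coefficient is quiet. Within its block this follows from Lemmas 1 and 2. Active coefficients in other blocks have strictly lower order than its height.

*First descent.* By the table of correlations, FoBa does the following.

1. It adds the decoys of $U_i$ at positions 8–19, with height 1.
2. It adds the pair of $V_{i-1}$ and deletes nine zeros, reaching position 12. The top height and the smallest coefficient both equal 1, so deletion stops.
3. It adds the decoys of $V_i$ at positions 13–21, with height $\tau^2$.
4. It adds $z$ at position 22 and $\mathsf C,\mathsf B,\mathsf A$ at positions 23–33, and then deletes $z$.
5. It adds the pair of $U_i$ and deletes twelve zeros, reaching position 22.

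After items 4 and 5 the top heights have orders 9 and 4, while all coefficients have order at most 3. So nothing else is deleted.

The heights at positions 16–22 have order at most 4, which is at most $-7$ relative to the next unit. Thus FoBa is at entrance $i+1$. By induction it returns to position 15 with exactly the true columns of units $0,\dots,i$ active.

*First ascent.* Positions 15, 14 and 13 have height $\tau^2$. They cause the deletion of $\mathsf C$, whose coefficients have order 3 and then, by (2), order 5.

Positions 12, 11, 10 and 9 have height 1. They cause the deletion of the pair of $V_i$, with orders 2 and 2, and then of $\mathsf B$, with orders 1 and 7.

At position 8, only $\mathsf A$ and the pair of $U_i$ remain from unit $i$. The height is 1 and the smallest coefficient exceeds 12, so deletion stops.

*Second descent.* FoBa adds the decoys of $V_i$ at positions 9–17, with height $\tau^2$. By the second sequence of Lemma 2, it adds $\mathsf C$, $z$ and $\mathsf B$ at positions 18–23 and then deletes $z$. The top height now has order 7, so deletion stops.

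The heights at positions 16–22 have order at most $7=11-4$. FoBa is therefore at entrance $i+1$ a second time, and it again returns to position 15.

*Second ascent.* Positions 15, 14 and 13 cause the deletion of $\mathsf C$ as before. Position 12 now has height $\tau^2$, while the smallest coefficient exceeds $9\tau^2$. So deletion stops.

By the third sequence of Lemma 2, FoBa adds $z$ and deletes the six zeros of $\mathsf A$, reaching position 7. The seven active columns of unit $i$ are $z$, the pair of $V_i$, $\mathsf B$ and the pair of $U_i$. As they are removed in this order, their coefficients have orders $4,2,2,1,7,0,0$. The heights at positions 1–7 have order at most $-4$, so FoBa does delete all seven and reaches position 0.

Entrance $i+1$ was visited twice, which gives the count. Up to scaling, only finitely many comparisons were used, and more distant units only strengthen them. One value of $\tau$ therefore works for all $i$ and $m$. ∎

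**Proof of Theorem 1.** Fix this $\tau$. For $H=\Sigma$, FoBa first adds the nine decoys of $V_0$ and arrives at entrance 1. Every selected correlation is at least $c\tau^{11m}$, so the stopping test does not interrupt the run. Lemma 3 gives $2^m$ iterations.

Now consider a general $H$, with $\eta$ less than half the smallest eigenvalue of $\Sigma$. Let $F$ be a support visited at level $i$ of the induction, outside its recursive calls. The missing true columns lie in units $i-1$ and later, so $\|\bar\beta_{\bar F\setminus F}\|\le C\tau^{11i}$. We also have

$$\hat\beta(F)_F-\bar\beta_F=H_{FF}^{-1}H_{F,\bar F\setminus F}\,\bar\beta_{\bar F\setminus F}.$$

Replacing $\Sigma$ by $H$ therefore changes each coefficient and each gradient coordinate, including the padding coordinates, by at most $C\eta\tau^{11i}$. It changes $Q(\hat\beta(F))$, and hence each gain, by at most $C\eta\tau^{22i}$. The badness becomes $H_{jj}\beta_j^2/2$ and the objective goodness becomes $\nabla Q(\beta)_j^2/(2H_{jj})$, where $|H_{jj}-1|\le\eta$.

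The stack entries consulted at level $i$ were created at level $i$ or $i-1$. The only ties in the unperturbed run are between symmetric columns, and Lemma 3 allows any choice among those. Every other comparison of correlations, coefficients and thresholds is strict. By finiteness, its margin is at least $c\tau^{11i}$. A sufficiently small absolute $\eta$ thus preserves every decision. In particular, coefficients that were zero are still the smallest and are still deleted. ∎

**Proof of Corollary 1.** The singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Take $s$ to be a large constant multiple of $\bar k$, take $t=c\sqrt n$, and apply a union bound over at most $d^s$ supports.

For either objective, this gives the hypothesis of Theorem 1 and an absolute bound on $\kappa$. Since $\nabla Q(\bar\beta)=0$ and $\min_{j\in\bar F}|\bar\beta_j|\ge c\tau^{11m}$, Theorem 3 applies with $\bar\Delta=0$. ∎

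## B Proofs for Arbitrary Designs

We define a simple machine. Lemma 5 encodes its states as restricted minimizers of a quadratic. Lemma 6 makes every procedure of Section 3 visit those states in order. Theorems 2 and 4 then follow by programming the machine.

A *machine* has finitely many *control tokens* and *memory tokens*. Each token $i$ has an integer weight $W_i\ge1$. One control token $o$ has weight 1. A *rule* $p$ consists of:

- a set $A_p$ containing one control token $a_p$ and possibly some memory tokens;
- a product token $b_p\notin A_p\cup\{o\}$ with $W_{b_p}\ge8W(A_p)$, where $W(A_p)=\sum_{i\in A_p}W_i$;
- a test $\chi_p$, which is an affine function of the indicators of the memory tokens, with coefficients in $[-1,1]$. The default test is the constant 1.

Tokens and rules together are the $N$ *symbols*. A state is a set of symbols, initially empty. If neither a control token nor a rule is present, the machine inserts $o$. If $a_p$ is present and $\chi_p=1$, rule $p$ *fires* in two moves: $A_p$ is replaced by $p$, and then $p$ is replaced by $b_p$. If a control token is present and no rule fires, the machine halts.

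We require the following along the run. All tests take values in $\{0,1\}$, and at most one rule can fire at a time. When $p$ fires, $A_p$ is present, $b_p$ is absent, and $\chi_p$ remains 1 after each of its two moves.

The run is finite, because each insertion and each firing increases the total token weight. Let $S_0=\emptyset,S_1,\dots,S_T$ be its states, put $S_{-1}=\emptyset$, and let $j_t$ be the symbol in $S_{t+1}\setminus S_t$. For a rule, put $W_p=W_{b_p}$.

**Lemma 5.** *There are a quadratic $f$ on $\mathbb R^N$ and affine functions $\ell_j$, with linear coefficients in $[-1,1]$, such that at $u=\mathbf 1_{S_t}$:*

1. *$\partial_jf=\ell_j=0$ for $j\in S_t\cup S_{t-1}$;*
2. *$|\partial_jf|\le W_j$ for all $j$;*
3. *if $t<T$, then $-\partial_{j_t}f\ge W_{j_t}/4$ and $\ell_{j_t}=1$;*
4. *all other $\ell_j$ satisfy $|\ell_j|\le1/2$.*

*Moreover $\partial_j^2f\le W_j$, and $\|u\|_f^2:=u^T\nabla^2f\,u$ satisfies*

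$$\frac1{14N}\sum_jW_ju_j^2\le\|u\|_f^2\le N\sum_jW_ju_j^2. \tag{3}$$

*Proof.* Put $h_p=W_p/4-W(A_p)\ge W_p/8$. For each token $i$, let

$$\phi_i=u_i+\sum_{p:\,i\in A_p}u_p+\frac12\sum_{p:\,b_p=i}u_p,$$

and define

$$f=\frac12\sum_iW_i(\phi_i-1)^2+\sum_p\Big(\frac12h_pu_p^2+W(A_p)u_p\Big).$$

Then

$$-\partial_if=W_i(1-\phi_i),\qquad-\partial_pf=\tfrac12W_p(1-\phi_{b_p})-\sum_{i\in A_p}W_i\phi_i-h_pu_p .$$

Along the run $\phi_i\in\{0,\frac12,1\}$. It equals 1 for the tokens in $S_t\cup S_{t-1}$, and it is at most $1/2$ for a token about to enter. Before, during and after the firing of $p$, the value of $-\partial_pf$ is $W_p/2-W(A_p)$, $0$ and $0$, respectively. This proves the assertions about $\nabla f$.

The diagonal entries of the Hessian are $W_i$ and $W_p/2$, which gives the upper bound in (3). For the lower bound, note that $\|u\|_f^2=\sum_iW_i\phi_i^2+\sum_ph_pu_p^2$. By Cauchy–Schwarz,

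$$\sum_iW_i(\phi_i-u_i)^2\le N\sum_p\big(W(A_p)+W_p/4\big)u_p^2\le3N\sum_ph_pu_p^2 .$$

Hence $\sum_jW_ju_j^2\le2\sum_iW_i\phi_i^2+(6N+8)\sum_ph_pu_p^2\le14N\|u\|_f^2$.

Finally, define

$$\ell_p=u_{a_p}-\frac{1-\chi_p}2,\qquad\ell_i=\sum_{p:\,b_p=i}u_p\quad(i\ne o),\qquad\ell_o=1-\sum_{i\text{ control}}u_i-\sum_pu_p .$$

A state contains at most one symbol that is a control token or a rule. Consequently a token's function is 1 when that token is next to enter, and 0 otherwise. A rule's function is 1 when the rule is about to fire, and otherwise lies in $\{0,\pm\frac12\}$. It is 0 after each of the rule's two moves, because then $u_{a_p}=0$ and $\chi_p=1$. ∎

**Lemma 6.** *From a machine one can construct, in polynomial time, a positive definite rational quadratic $Q$ with a chain of 26 variables for each symbol. Its condition number is $O(N^4\max_jW_j)$. With $\delta=1/4$ or $\epsilon=3/4$, every procedure of Section 3 performs $26T$ iterations and outputs the chains of $S_T$. This remains true after rescaling the Hessian to have unit diagonal.*

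*Proof.* **Construction.** Let $L=25$. In $\mathbb R^L$ define the unit vectors

$$x_0=e_1,\qquad x_a=\tfrac35e_{a+1}-\tfrac45e_a\quad(1\le a<L),\qquad x_L=-e_L,$$

and let $q=(1,\frac53,\dots,\frac53,\frac56)$. Then $\langle x_0,q\rangle=1$ and $|\langle x_a,q\rangle|\le5/6$ for $a\ge1$.

Let $M=M_0N^3$ for a large absolute constant $M_0$. In this proof, $o(1)$ refers to $M_0\to\infty$, uniformly over machines. Chain $j$ has variables $\beta_{j,0},\dots,\beta_{j,L}$. Put

$$u_j=\frac{\beta_{j,0}}{100MW_j},\qquad w_j=\sum_a\beta_{j,a}x_a,$$

$$Q=Mf(u)+\sum_j\Big(\frac12\|w_j\|^2-\ell_j(u)\langle q,w_j\rangle\Big).$$

The map $\beta\mapsto(u,w)$ is invertible. Solving for $\beta$ gives

$$\beta_{j,a}=c_a\beta_{j,0}+O(\|w_j\|), \tag{4}$$

with absolute constants $c_a>0$. By (3), the linear part of $(\ell_j(u))_j$ has norm at most $N\|u\|\le\sqrt{14}N^{3/2}\|u\|_f$. The Hessian form of $Q$ therefore equals

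$$(1+o(1))\big(M\|u\|_f^2+\|w\|^2\big). \tag{5}$$

By (3)–(5), its eigenvalues lie between $c/(NM\max_jW_j)$ and $C$, and its diagonal entries are $1+o(1)$. Rescaling to unit diagonal thus affects none of the strict comparisons below.

The gradient is

$$-\partial_{j,a}Q=\langle x_a,\ell_j(u)q-w_j\rangle+\mathbf 1_{a=0}\left(\frac{-\partial_jf(u)}{100W_j}+\frac{\sum_i\partial_j\ell_i\,\langle q,w_i\rangle}{100MW_j}\right). \tag{6}$$

Let $P_t$ be the point with $u=\mathbf 1_{S_t}$ and $w=0$. Its support consists of the chains of $S_t$. By Lemma 5, $\nabla Q(P_t)$ vanishes on the chains of $S_t\cup S_{t-1}$. We show by induction that each procedure moves from $P_t$ to $P_{t+1}$ by adding chain $j=j_t$ in order.

**Forward steps.** Let $F$ consist of the chains of $S_t$ and the variables $(j,0),\dots,(j,a-1)$, where $0\le a\le L$. On vectors supported in $F$, the derivative of $Q$ at $P_t$ is bounded by $C\|w_j\|$, because $x_0,\dots,x_{L-1}$ are linearly independent. By (5), the point $\hat\beta(F)$ therefore satisfies

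$$\|w\|=O(1),\qquad\|u-\mathbf 1_{S_t}\|_f=O(M^{-1/2}).$$

So every $u_i$, $\ell_i$ and $\partial_if/W_i$ differs by $o(1)$ from its value at $P_t$, and the last fraction in (6) is $o(1)$.

Put $v=q-w_j$ and

$$g=-\frac{\partial_jf(\mathbf 1_{S_t})}{100W_j}\in\Big[\frac1{400},\frac1{100}\Big].$$

The vector $w_j$ is supported on the first $a$ coordinates. Together with stationarity on $F$, this gives

$$v_b=-g(4/3)^{b-1}+o(1)\quad(b\le a),\qquad v_b=q_b\quad(b>a). \tag{7}$$

Up to $o(1)$, the value of $-\partial_{j,a}Q$ is therefore:

- $1+g$ for $a=0$;
- $1+\frac45g(4/3)^{a-1}$ for $1\le a\le L-2$;
- $\frac12+\frac45g(4/3)^{23}$ for $a=L-1$;
- $g(4/3)^{24}$ for $a=L$.

Each of these is at least 1, since $(4/3)^{23}>700$. Later variables of this chain have gradient at most $5/6+o(1)$ in magnitude. Variables of other inactive chains have gradient at most $0.51+o(1)$ in magnitude. Both the gradient rule and the objective rule thus select $(j,a)$.

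So does Stepwise. For every competing variable, the vector $x_b$ is orthogonal to the active vectors of its chain. By (5), its curvature after refitting is at least $1-o(1)$, so its gain is at most $25/72+o(1)$. The gain of $(j,a)$ is at least $1/2-o(1)$.

These estimates also show that no procedure stops early. At $P_T$ all gradient coordinates are at most $0.51$ in magnitude and all gains are below $1/4$, so every procedure stops there.

**Deletions before the chain is complete.** Making a variable of a complete chain $i$ zero requires, by (4), changing $u_i$ by at least $1/3$ or $w_i$ by at least $cM$. By (3) and (5), this costs at least $cM/N$, even with refitting.

On the partial chain, back-substitution gives $\beta_{j,b}=\langle\nu,w_j\rangle$ for some $\nu\ge0$ supported on the first $a$ coordinates. By (7), those coordinates of $w_j$ are at least $5/6-o(1)$. Hence $\beta_{j,b}\ge(5/6-o(1))\|\nu\|$. Making this variable zero moves $w_j$ by at least $5/6-o(1)$, and so costs at least $25/72-o(1)>1/3$.

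No deletion threshold of at most $1/3$ can therefore cause a deletion. This covers Stepwise. It also covers FoBa-min, whose first gain is at most $1.01^2/2+o(1)$.

For FoBa, the top gain is at most the badness of the newest variable, which is $O(1)$. Back-substitution shows that each earlier variable of the partial chain is at least $4/5$ times the newest. Since $(4/5)^2>1/2$, FoBa deletes nothing either.

**Completing the chain.** Once $(j,L)$ enters, the active set consists of the chains of $S_t\cup S_{t+1}$, and the restricted minimizer is $P_{t+1}$. The chains of $S_t\setminus S_{t+1}$ have zero coefficients and are deleted. Any further deletion costs at least $cM/N$, so Stepwise and FoBa-min stop deleting.

For FoBa, every move other than an insertion of $o$ deletes at least one chain, and so pops all 26 of its own gains. The stack at $P_{t+1}$ therefore contains only gains from insertions of $o$. Each is at most $MW_o/2=M/2$, while every badness is at least $cM^2$ by (4). So FoBa also stops deleting. ∎

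These quadratics are least squares objectives up to an additive constant: take $X^TX=\nabla^2Q$ and $y=X\arg\min Q$.

A rational $X$ can be found in polynomial time. Factor the Hessian as $R^TDR$ with $R$ rational and $D$ positive, rational and diagonal. Write each diagonal entry $a/b$ as $ab/b^2$. The binary expansion expresses $ab$ as a sum of $O(\log 2ab)$ integer squares. Use one suitably scaled copy of the corresponding row of $R$ for each square.

**Proof of Theorem 2.** *(a)* Each procedure stores a support and $O(d)$ rational numbers of polynomial length, so the problem is in PSPACE.

For hardness, we reduce from the PSPACE-complete problem of evaluating $\mathsf Q_m\xi_m\cdots\mathsf Q_1\xi_1\,\varphi$, where $\varphi$ is in conjunctive normal form (Stockmeyer and Meyer, 1973). A memory token $\mathsf c_i$ is present exactly when $\xi_i=1$.

Use one control token for each occurrence of a literal in $\varphi$, the first being $o$. Rules with tests $u_{\mathsf c_i}$ or $1-u_{\mathsf c_i}$ scan the clauses. A true literal leads to the next clause, and a false one to the next literal. The scan ends in a control token $\mathsf t_{0,r}$, where $r$ is the value of $\varphi$.

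For $1\le i\le m$ and $r,v\in\{0,1\}$, add the following rules, in which all tokens $\mathsf t$ are control tokens:

- $\mathsf t_{i-1,r}\to\mathsf t_{i-1,r,v}$, with the test $\xi_i=v$;
- $\{\mathsf t_{i-1,r,1},\mathsf c_i\}\to\mathsf t_{i,r}$;
- $\mathsf t_{i-1,r,0}\to\mathsf t_{i,r}$, if $(\mathsf Q_i,r)$ is $(\exists,1)$ or $(\forall,0)$;
- $\mathsf t_{i-1,r,0}\to\mathsf c_i$, otherwise.

Suppose the machine starts a scan with $\mathsf c_1,\dots,\mathsf c_i$ absent. We claim that it reaches $\mathsf t_{i,r}$ with its memory restored, where $r$ is the value of $\mathsf Q_i\xi_i\cdots\mathsf Q_1\xi_1\varphi$. By induction on $i$, it first evaluates the case $\xi_i=0$. If that settles the quantifier, the third rule returns the answer. Otherwise the fourth rule sets $\xi_i=1$ and causes a new scan, whose answer the second rule returns.

List the tokens in this order: the scanning tokens; then, for each $i$, the tokens $\mathsf t_{i-1,r}$, the tokens $\mathsf t_{i-1,r,v}$ and $\mathsf c_i$; and finally the tokens $\mathsf t_{m,r}$. Every product comes after the one or two tokens it replaces, so the weights $1,16,16^2,\dots$ are admissible. By Lemma 6, the output contains the chain of $\mathsf t_{m,1}$ exactly when the formula is true.

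*(b)* We build an $m$-digit counter in base $B\ge2$. Digit $i$, for $0\le i<m$, has value $v$ when exactly its first $v$ memory tokens $\mathsf c_{i,1},\dots,\mathsf c_{i,v}$ are present. Put $\mathsf t_0=o$, and adopt the conventions $u_{\mathsf c_{i,0}}=1$ and $u_{\mathsf c_{i,B}}=0$. The rules are:

- $\mathsf t_i\to\mathsf t_{i,v}$, with the test $u_{\mathsf c_{i,v}}-u_{\mathsf c_{i,v+1}}$, for $0\le v<B$;
- $\mathsf t_{i,v}\to\mathsf c_{i,v+1}$, for $v<B-1$;
- $\{\mathsf t_{i,B-1},\mathsf c_{i,1},\dots,\mathsf c_{i,B-1}\}\to\mathsf t_{i+1}$.

Give $\mathsf t_i$, $\mathsf t_{i,v}$ and $\mathsf c_{i,v}$ the weights $1$, $8$ and $64$ times $(512B)^i$. Each insertion of $o$ increments the counter, and the machine halts at $\mathsf t_m$ after $B^m$ insertions. It has $N=O(Bm)$ symbols. Taking $B=2$ and applying Lemma 6 proves (b). ∎

**Proof of Theorem 4.** Take the counter with $B=2^m$. For an absolute constant $C_1$, Lemma 6 gives an instance with dimension $d_1\le2^{C_1m}$, condition number at most $2^{m^2+C_1m}$, and at least $2^{m^2}$ iterations.

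Choose the largest $m$ with $2^{m^2+C_1m}\le K$, and form the orthogonal sum of $\lfloor\bar k/d_1\rfloor$ copies. The deletion thresholds of FoBa-min and Stepwise stay in $(0,1/3]$. By the proof of Lemma 6, their runs on the sum interleave the complete runs on the copies. The number of iterations is thus at least

$$\frac{\bar k}{2d_1}\,2^{m^2}\ge\bar kKe^{-C\sqrt{\log K}}.\qquad∎$$

## C Proof of the Upper Bound

Lemma 7 bounds each gain from below. We then sum these bounds, using the fact that the deletion threshold never rises.

Write $\mu=\rho_-(s)$, $\rho=\rho_+(s)$ and $\rho_1=\rho_+(1)$. Consider the first $T\le s-\bar k$ iterations. The union of $\bar F$ with any support in this part of the run has size at most $s$.

Let $\beta_t$ be the iterate after iteration $t$, with $\beta_0=0$, and put $E_t=Q(\beta_t)-Q(\bar\beta)$. Let $g_t$ be the gain of iteration $t$. For every procedure considered, the stopping test and a step along the largest gradient coordinate give

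$$g_t\ge\delta,\qquad g_t\ge\|\nabla Q(\beta_{t-1})\|_\infty^2/(2\rho_1). \tag{8}$$

Let $\theta_i$ be the sum of the $i$ smallest squared nonzero entries of $\bar\beta$, with $\theta_0=0$. Define

$$n(E)=|\{i\ge1:E/\rho<\theta_i\le5E/\mu\}|.$$

**Lemma 7.** *We have $E_t\ge\frac\mu4\|\beta_t-\bar\beta\|^2$ and $E_{t-1}\le2\kappa_1n(E_{t-1})\,g_t$.*

*Proof.* At the end of an iteration, every active feature has badness at least $\delta/2$. Its badness is also at most $\rho_1/2$ times its squared coefficient. Every active coefficient therefore has magnitude at least $\sqrt{\delta/\rho_1}$, which implies

$$\|(\beta_t)_{\bar F^c}\|_1\le\sqrt{\rho_1/\delta}\,\|\beta_t-\bar\beta\|^2 .$$

Since $\nabla Q(\bar\beta)$ vanishes on $\bar F$,

$$E_t\ge\Big(\frac\mu2-\|\nabla Q(\bar\beta)\|_\infty\sqrt{\rho_1/\delta}\Big)\|\beta_t-\bar\beta\|^2\ge\frac\mu4\|\beta_t-\bar\beta\|^2 .$$

For the second claim, write $\beta=\beta_{t-1}$ and assume $E=E_{t-1}>0$. Choose the largest $j$ with $\rho\theta_j\le E$, and obtain $\beta'$ from $\bar\beta$ by zeroing its $j$ smallest nonzero entries. Then $Q(\beta')-Q(\bar\beta)\le E/2$.

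Let $r$ be the number of features of $\beta'$ that are inactive at $\beta$. Restricted strong convexity and (8) give

$$\frac E2\le Q(\beta)-Q(\beta')\le\sqrt r\,\|\nabla Q(\beta)\|_\infty\|\beta-\beta'\|-\frac\mu2\|\beta-\beta'\|^2\le r\kappa_1g_t .$$

By the first claim, $\theta_{j+r}-\theta_j\le\|\beta-\bar\beta\|^2\le4E/\mu$. Hence $n(E)$ counts all the indices $j+1,\dots,j+r$, and $r\le n(E)$. ∎

**Proof of Theorem 3.** Let $m_t=\min_{t'\le t}g_{t'}$, put $1/m_0=0$, and let $D_t$ be the number of deletions in iteration $t$. Each of them costs at most $m_t/2$, so

$$E_{t-1}-E_t\ge m_t(1-D_t/2).$$

We have $\sum_tD_t\le T$ and $E_T\ge0$. Summation by parts gives

$$\frac T2\le\sum_{t=1}^T\frac{E_{t-1}-E_t}{m_t}\le\sum_{t=1}^TE_{t-1}\Big(\frac1{m_t}-\frac1{m_{t-1}}\Big).$$

All terms on the right are nonnegative, and a nonzero term has $m_t=g_t$. Group the nonzero terms by the integer $l$ with $E_{t-1}\in(2^{l-1},2^l]$. If $t$ is the last index in group $l$, then by Lemma 7 the group contributes at most

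$$\frac{2^l}{m_t}\le\frac{2E_{t-1}}{g_t}\le4\kappa_1\big|\{i:2^{l-1}/\rho<\theta_i\le5\cdot2^l/\mu\}\big| .$$

Each $i$ is counted for at most $\log_2(20\kappa)$ values of $l$. Therefore $T\le T^*$. Since $T^*<s-\bar k$, the run cannot reach $s-\bar k$ iterations, and the bound holds for the whole run.

The error bounds follow by the argument of Liu et al. (2014), which we include for completeness. At termination $\|\nabla Q(\beta)\|_\infty^2\le2\rho_1\delta$. With $r=|\bar F\setminus F|$ and $x=\|\beta-\bar\beta\|$,

$$0\le Q(\beta)-Q(\bar\beta)\le\sqrt{2\rho_1\delta r}\,x-\frac\mu2x^2\le\kappa_1\delta r .$$

This gives $x^2\le\gamma^2r/2$. On the other hand $x^2\ge\gamma^2(r-\bar\Delta)$, so $r\le2\bar\Delta$. The first three bounds follow. Finally, the lower bound on active coefficients gives $|F\setminus\bar F|\le\rho_1x^2/\delta\le16\kappa_1^2\bar\Delta$. ∎
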